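# Majority Collapse in Contrastive Learning with Imbalanced Datasets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether Contrastive Learning (CL) can merge the *most frequent* classes of an imbalanced dataset. Only the rare classes were known to be at risk. For differentiable, strictly convex, strictly increasing losses, we show that it cannot. We then prove that it does when a symmetric, convex, strictly increasing loss, such as InfoNCE, is applied to the $m$ hardest of $k$ negative samples drawn from the whole dataset. For fixed $m$ and large $k$, a gap of order $1/k$ (up to a logarithm) anywhere in the sorted class probabilities makes every global minimizer map all classes above the gap to one vector. An arbitrarily small imbalance can therefore merge all classes but the rarest. We also determine the optimal geometry of InfoNCE with any margin, and of the decoupled contrastive loss, up to an error proportional to the temperature, for arbitrary class proportions and all large $k$. For the decoupled loss, the distance between two frequent classes is set by the probability of the rarest class. We close with some open problems.

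## 1 Introduction

CL trains a representation map so that an anchor sample lies close to a positive sample and far from $k$ negative samples. When the negatives are drawn from the whole dataset, some of them belong to the anchor's own class. This is called a class collision.

Nguyen, Aeron, Brown and Ishwar [1] studied this setting for a general family of convex losses, arbitrary class proportions and arbitrary $k$. They described the optimal class means by a convex program. They also proved that one very large class forces equiprobable minority classes into a single vector. Their model keeps $k$ as a free parameter, and this exposes a second effect of imbalance. The nearest negatives of an anchor from a frequent class are almost always collisions, so a loss that concentrates on the nearest negatives rarely compares that anchor with another class. This suggests the question studied here: **can the majority classes be the ones that collapse?**

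### 1.1 Limitations of related work and contributions

**Which classes collapse:** Minority collapse was identified in [2], analyzed for classifiers in [3], and given a non-asymptotic threshold for CL in [1]. In these results the merged classes are rare and the imbalance is large. We know of no earlier theorem in which frequent, perfectly separable classes merge at the optimum of an unconstrained representation map.

**Hard negatives and class collisions:** Keeping only the hardest negatives is a common practice [4, 5]. It is known that training with them can stall at a constant map [4], but in our model a constant map is never optimal. The harm done by collisions was pointed out in [6], through examples in which a restricted family of maps yields a poor representation for large $k$. For unconstrained maps and balanced classes, the simplex Equiangular Tight Frame (ETF) is optimal for every $k$, even for the hinge loss on the hardest negative [7]. Hard negatives obtained by tilting the sampling distribution are studied in [8], where the geometric theorems also assume balanced classes.

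**Explicit geometry under imbalance:** Uniqueness and symmetry of the optimal Gram matrix are established in [1, 9, 10], and [11] shows that two supervised losses miss the ETF. Explicit optima for arbitrary proportions are known when the imbalance is neutralized, by non-negative features [12] or by reweighting [11].

Our contributions are as follows.

1. For differentiable, strictly convex, strictly increasing losses, the two most frequent classes never merge (Proposition 1).
2. With hard-negative mining, ***all classes above a gap in the class probabilities merge exactly*** (Theorem 1). The condition is non-asymptotic and assumes no symmetry among the classes. Corollary 1 covers nearly balanced data, mining a fixed fraction of the negatives, and Zipf's law.
3. For one rare class and equiprobable majority classes, we find the ***exact threshold*** for the hardest-negative loss (Theorem 2).
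4. Without mining, we give the ***low-temperature geometry for all class proportions*** for a family of losses joining InfoNCE to the decoupled loss (Theorem 3). Majority collapse reappears there in approximate form (Corollary 2).

Section 2 sets up the problem. Sections 3, 4 and 5 treat differentiable losses, mined losses and low temperatures, respectively. Section 6 lists open problems, and Appendix A contains the proofs.

**Notation:** We write $t^+:=\max(t,0)$ and $t^-:=\max(-t,0)$ for a real number $t$. The all-ones vector is $\mathbf 1$, and $1(\cdot)$ is the indicator function.

## 2 Problem setup and notation

We use the unsupervised sampling model of [1], with conditionally independent positive pairs as in [6, 7].

**A1: Classes.** There are $C\ge3$ classes with disjoint supports and probabilities $0<\lambda_1\le\dots\le\lambda_C$. Thus ***class 1 is the rarest***.

**A2: Sampling.** The label $y$ of the positive pair $(x,x^+)$ and the labels $y^-_{1:k}$ of the negatives $x^-_{1:k}$ are iid with law $\lambda$. Given the labels, all samples are drawn independently from their classes. We let $N_i$ be the number of negatives with label $i$.

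**A3: Unconstrained features.** The map $f$ is any measurable map into the unit ball of $\mathbb R^d$, where $d\ge C-1$.

For a convex, argument-wise non-decreasing $\psi:\mathbb R^k\to\mathbb R$, the risk is
$$L(f):=\mathbb E\big[\psi\big(f(x)^\top(f(x_1^-)-f(x^+)),\dots,f(x)^\top(f(x_k^-)-f(x^+))\big)\big].$$
Let $\mathcal A$ be the set of positive semi-definite $C\times C$ matrices with unit diagonal. For $A\in\mathcal A$ we always write $D:=\mathbf 1\mathbf 1^\top-A$. If $A$ is the Gram matrix of $\mu_{1:C}$, then $D_{ij}=\frac12\|\mu_i-\mu_j\|^2\in[0,2]$. The convex program of [1] is
$$\min_{A\in\mathcal A}S(A),\qquad S(A):=\mathbb E\big[\psi(-D_{yy_1^-},\dots,-D_{yy_k^-})\big].\tag{1}$$
The following reduction is essentially that of [1, 7].

**Lemma 1.** *Let $f$ minimize $L$ and have class means $\mu_{1:C}$. The matrix with unit diagonal and off-diagonal entries $\mu_i^\top\mu_j$ solves (1). For independent samples $x,x'$ from classes $i\ne j$, we have $\frac12\mathbb E\|f(x)-f(x')\|^2\le D_{ij}$.*

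**Proof.** See Appendix A.1. ∎

We therefore state all results for (1).

**Definition 1 (Majority collapse).** A set of classes is *merged* if $D_{ij}=0$ for all $i,j$ in the set. There is *majority collapse* if the two most frequent classes, $C-1$ and $C$, are merged.

By Lemma 1, an optimal $f$ sends almost all samples of two merged classes to the same vector.

## 3 No majority collapse for differentiable losses

**Proposition 1.** *Let $\psi$ be differentiable, strictly convex and argument-wise strictly increasing. Let $T$ be a maximal merged set at the solution of (1), with $|T|\ge2$. Then $T$ does not contain all classes, and $\sum_{i\in T}\lambda_i\le\lambda_l$ for every $l\notin T$. In particular, there is no majority collapse.*

**Proof.** See Appendix A.3. ∎

This covers InfoNCE, and it explains why only minority collapse is seen in the experiments of [1]. However, selecting the hardest negatives destroys differentiability. The proposition also gives no lower bound on the distance between frequent classes. The next two sections take up these two points.

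## 4 Majority collapse under hard-negative mining

**Definition 2 (Mined loss).** Let $1\le m\le k$, and let $\phi:\mathbb R^m\to\mathbb R$ be symmetric, convex and argument-wise strictly increasing. The mined loss applies $\phi$ to the $m$ largest of its $k$ arguments:
$$\psi(t_{1:k}):=\max_{s_1<\dots<s_m}\phi(t_{s_1},\dots,t_{s_m}).$$
Fix $0<a\le b$ such that every subgradient of $\phi$ on $[-2,0]^m$ has all components at least $a$ and component sum at most $b$. Put $\kappa:=b/a\ge1$.

The function $\psi$ is convex and non-decreasing, and $a,b$ exist by compactness. The hardest-negative loss $\psi=\max_s t_s$ has $m=\kappa=1$. For InfoNCE at temperature $\tau$, that is $\phi(t)=\log(1+\frac1m\sum_se^{t_s/\tau})$, we may take $\kappa=me^{2/\tau}$.

The key quantity is the probability that collisions do not fill all $m$ places for an anchor of class $i$:
$$q_i:=\Pr(N_i<m),\qquad q_1\ge q_2\ge\dots\ge q_C>0.$$

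**Theorem 1 (Sufficient condition for majority collapse).** *Let $\psi$ be a mined loss, let $1\le r\le C-2$, and put $\Lambda:=\log(12\kappa^2C^3/\lambda_1^3)$. If*
$$\log(q_r/q_{r+1})\ge\Lambda,\tag{2}$$
*then classes $r+1,\dots,C$ are merged in every solution of (1). Condition (2) holds if*
$$k\ \ge\ \frac{m-1}{\lambda_r}+\frac{\Lambda}{\lambda_{r+1}-\lambda_r}.\tag{3}$$

**Proof.** The full argument is in Appendix A.4. It works with the diagonal of the dual matrix of (1), which measures the force acting on each class. If the frequent classes are not merged, the squared force on each is at most of order $q_{r+1}$. We transfer this bound to the class $i\le r$ nearest to them, and then, in weaker form, to the neighbors of $i$. These forces are too small to balance the repulsion of order $q_i\ge q_r$ that class $i$ exerts as an anchor. ∎

Only the ratio across the gap matters. Both $q_r$ and $q_{r+1}$ may be exponentially smaller than $q_1$, and nothing needs to be known about the arrangement of the first $r$ classes.

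**Corollary 1.**

*(a) Fix $m$ and $\phi$, and let $\lambda_1<\lambda_2$. For all large $k$, the solution of (1) is unique and is given by $\mu_2=\dots=\mu_C=-\mu_1$.*

*(b) Fix $\pi\in(0,1)$ and $\tau>0$, and apply InfoNCE to the $m=\lceil\pi k\rceil$ hardest negatives. For all large $k$, the classes with $\lambda_j>\max(\pi,\lambda_1)$ are merged in every solution.*

*(c) Let the $n$-th most frequent class have probability $1/(nH_C)$ for each $n$, where $H_C=\sum_{j\le C}1/j$. For $2\le n<C$, the $n$ most frequent classes are merged in every solution once $k\ge(n+1)H_C(m-1+n\Lambda)$.*

**Proof.** See Appendix A.5. ∎

Part (a) holds however close $\lambda$ is to uniform. In part (c), with $m$ and $\phi$ fixed, the number of merged classes grows at least like $\sqrt k/\log C$ until it reaches $C-1$.

The minority collapse theorem of [1] concerns one majority class and equiprobable minority classes. In the mirror image of that scenario we can locate the threshold exactly.

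**Theorem 2 (Exact threshold).** *Let $\psi=\max_st_s$ and $\lambda_1<\lambda_2=\dots=\lambda_C$. Put*
$$w_1:=\lambda_1(1-\lambda_1)^k+(1-\lambda_1)\lambda_1^k,\qquad w_2:=(1-\lambda_1)\big[(1-\lambda_2)^k-\lambda_1^k\big].$$
*If $w_1\ge\frac{2(C-1)}{C-2}w_2$, then the unique solution of (1) is $\mu_2=\dots=\mu_C=-\mu_1$. Otherwise, no solution merges classes $2,\dots,C$.*

**Proof.** See Appendix A.6. ∎

For example, take ten classes, one of them half as large as each of the others. The nine large classes collapse to one vector if, and only if, $k\ge65$. For the same ratio of sizes and $C\to\infty$, the threshold satisfies $k(\lambda_2-\lambda_1)\sim\log C$. Hence the logarithm in (3) cannot be removed.

## 5 Optimal class means at low temperature

We now use all $k$ negatives. For a temperature $\tau>0$ and a margin $\gamma\in[0,\infty]$, let
$$\psi_{\tau,\gamma}(t_{1:k}):=\tau\log\Big(e^{-\gamma/\tau}+\frac1k\sum_{s=1}^ke^{t_s/\tau}\Big).\tag{4}$$
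Up to scaling and an additive constant, $\gamma=0$ gives InfoNCE as normalized in [1], and $0<\gamma<\infty$ gives InfoNCE with a margin [13]. The case $\gamma=\infty$ is the decoupled loss [14], also known as InfoLOOB [15]. The link between low temperatures and hardest negatives was observed in [16].

In this section $q_i:=(1-\lambda_i)^k$ and
$$h_i:=\tau\log(1/q_i)=k\tau\log\frac1{1-\lambda_i}.$$

**Definition 3 (Profile).** A *profile of level $\omega\ge0$* is a vector $c\in[0,\infty)^C$, with equal entries for equiprobable classes, such that
$$\begin{cases}c_i=\omega&\text{if }h_i>\omega,\\ \omega\le c_i\le\omega+(\gamma-h_i)^+&\text{if }h_i=\omega,\\ c_i=\omega+(\gamma-h_i)^+&\text{if }h_i<\omega.\end{cases}$$
Its distance matrix has entries $D^\circ_{ij}:=\max(c_i,c_j)$ for $i\ne j$ and $D^\circ_{ii}:=0$. Its squared radius $R(c)$ is the maximum of $v^\top D^\circ v$ over probability vectors $v$.

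Every profile satisfies $c_1\ge\dots\ge c_C\ge\omega$. When $\gamma=\infty$, finiteness of $c$ forces $\omega\le h_1$.

The profiles form a continuous, entrywise non-decreasing path. To trace it, raise $\omega$ from zero, and pause at each $h_i$ to raise the corresponding entries through their interval. We stop when the configuration just fits on the unit sphere.

**Lemma 2.** *There is a profile with $R(c)=1$, and all such profiles have the same $D^\circ$. This matrix satisfies $\mathbf 1\mathbf 1^\top-D^\circ\in\mathcal A$. Moreover, $D^\circ v=\mathbf 1$ for a probability vector $v$ with all entries at least $2^{-C}$.*

**Proof.** See Appendix A.7. ∎

**Theorem 3 (Low-temperature geometry).** *For every $\lambda$ there are constants $k_0$ and $K$, depending only on $\lambda$, with the following property. For all $k\ge k_0$, $\tau>0$ and $\gamma\in[0,\infty]$, the solution of (1) for the loss (4) is unique and satisfies*
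$$\max_{i,j}|D_{ij}-D^\circ_{ij}|\le K\tau,$$
*where $D^\circ$ is the matrix of Lemma 2.*

**Proof.** See Appendix A.8. ∎

The error is uniform in $k$ and $\gamma$, and $D^\circ$ depends on $k$ and $\tau$ only through their product.

**Corollary 2.** *Let $k\ge k_0$ and $i\ne j$.*

*(a) For InfoNCE, $|D_{ij}-\frac C{C-1}|\le K\tau$. That is, the solution is close to the ETF.*

*(b) If $\gamma\ge1+1/r$ and $\lambda_r<\lambda_{r+1}$, then $D_{ij}\le h_r+K\tau$ for all $i,j>r$.*

*(c) For the decoupled loss and $\lambda_i,\lambda_j>\lambda_1$,*
$$\Big|D_{ij}-\min\Big\{\frac C{C-1},\ k\tau\log\frac1{1-\lambda_1}\Big\}\Big|\le K\tau.$$

**Proof.** (a) For $\gamma=0$ every profile is constant, and a constant profile has $R=\omega(C-1)/C$.

(b) Suppose $\omega>h_r$. Then $c_1,\dots,c_r>\gamma$, and the uniform vector on the first $r+1$ classes gives $R>\gamma r/(r+1)\ge1$. Hence $\omega\le h_r<h_{r+1}$, and $c_i=\omega$ for $i>r$.

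(c) If $h_1\ge C/(C-1)$, the constant vector with entries $C/(C-1)$ is a profile with $R=1$. Otherwise all profiles with $\omega<h_1$ have $R<1$, so $\omega=h_1$. ∎

Thus, at low temperature, the decoupled loss needs $k$ of order $1/(\tau\lambda_1)$ to keep the frequent classes well apart. To leading order, their own probabilities play no role. If $\lambda_1<\lambda_2$, $k\ge k_0$ is fixed and $\tau\to0$, then InfoNCE tends to the ETF while the decoupled loss merges all classes but the rarest. The two losses differ only by the positive term inside the logarithm.

## 6 Summary and open problems

Class collisions remove most of the repulsion between frequent classes whenever the loss concentrates on the nearest negatives. With mining, these classes merge exactly. With the decoupled loss or a large margin, they merge in the low-temperature limit.

Several questions remain.

(a) Our results concern global minimizers, and we ran no training experiments. When every $q_i$ is tiny, the gain in risk from collapsing is also tiny. How long does stochastic optimization take to find it?

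(b) The constant $K$ produced by our proof is exponential in $C$, and $k_0$ depends on the gaps between class probabilities. What is the geometry when many class probabilities lie within $1/k$ of each other?

(c) What fraction of the collisions must be removed to prevent majority collapse?

## A Proofs and supporting results

### A.1 Proof of Lemma 1

For any $f$, let $A$ be the Gram matrix of its class means with the diagonal raised to one. Then $A\in\mathcal A$. Given the labels, with $y=i$ and $y_s^-=j$, the $s$-th argument of $\psi$ has mean $\mu_i^\top\mu_j-\|\mu_i\|^2$. This equals $0=-D_{ii}$ if $j=i$, and it is at least $-D_{ij}$ otherwise. Jensen's inequality and monotonicity give $L(f)\ge S(A)$.

Conversely, take a solution of (1) and lower all its off-diagonal entries at the same rate until it is singular, as in [1]. This does not increase $S$. The result is the Gram matrix of unit vectors in $\mathbb R^{C-1}$, and the map sending each class to its vector has risk $\min S$. So $\min L=\min S$, which proves the first claim. The second follows by expanding the square and using $\|f\|\le1$. ∎

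### A.2 Optimality conditions

Fix $A\in\mathcal A$. For each anchor class $i$ and each tuple $y^-_{1:k}$, select a subgradient
$$\xi(i,y^-_{1:k})\in\partial\psi(-D_{iy_1^-},\dots,-D_{iy_k^-}).$$
Using the same random tuple for all anchor classes, define
$$P_{il}:=\sum_{s=1}^k\xi_s(i,y^-_{1:k})\,1(y_s^-=l),\qquad W_{il}:=\lambda_i\,\mathbb E[P_{il}].$$
The function $S$ is a finite sum of finite convex functions, and the identity matrix is strictly feasible. The Karush–Kuhn–Tucker conditions are therefore necessary and sufficient. They say that $A$ solves (1) if, and only if, there are a selection $\xi$ and a symmetric matrix $Z$ with
$$Z\succcurlyeq0,\qquad ZA=0,\qquad Z_{il}=W_{il}+W_{li}\quad(i\ne l).\tag{5}$$

**Lemma 3 (Comparison of two classes).** *Let (5) hold and let $D_{ij}>0$. Put $u_l:=(D_{jl}-D_{il})/D_{ij}$ and $Y_{ij}:=\sum_{l\ne i,j}(P_{jl}-P_{il})u_l$. Then*
$$Z_{ii}\le\Big(1+\frac{\lambda_i}{\lambda_j}\Big)Z_{ij}+\lambda_i\,\mathbb E[Y_{ij}],\qquad Y_{ij}\le P_{ii}+P_{jj}.\tag{6}$$

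**Proof.** The vector $u$ is a multiple of the difference of two columns of $A$, so $Zu=0$. Also $u_i=1$ and $u_j=-1$. Expanding $(Zu)_i/\lambda_i-(Zu)_j/\lambda_j=0$ gives
$$\frac{Z_{ii}-Z_{ij}}{\lambda_i}+\frac{Z_{jj}-Z_{ij}}{\lambda_j}=\mathbb E[Y_{ij}]-\sum_{l\ne i,j}\Big(\frac{W_{li}}{\lambda_i}-\frac{W_{lj}}{\lambda_j}\Big)u_l.$$
We have $W_{li}/\lambda_i=\lambda_l\sum_s\mathbb E[\xi_s(l,y^-_{1:k})\mid y_s^-=i]$. For anchor $l$, changing $y_s^-$ from $j$ to $i$ changes only the $s$-th argument of $\psi$, by $D_{ij}u_l$. Subdifferentials are monotone, so the resulting change in $\xi_s$, multiplied by $u_l$, is non-negative. Hence every term of the last sum is non-negative. Since $Z_{jj}\ge0$, the first inequality follows.

For a fixed tuple, the argument vectors of anchors $i$ and $j$ differ by $(D_{ij}u_{y_s^-})_s$. Monotonicity gives $\sum_l(P_{il}-P_{jl})u_l\ge0$, that is,
$$Y_{ij}\le P_{ii}-P_{ji}-P_{ij}+P_{jj}.$$
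All $P_{il}$ are non-negative because $\psi$ is non-decreasing. This gives the second inequality. ∎

### A.3 Proof of Proposition 1

The identity matrix has smaller risk than $\mathbf 1\mathbf 1^\top$, so $T$ does not contain all classes. Let the solution be the Gram matrix of $\mu_{1:C}$, and let $\nu$ be the law of $\mu_y$.

Since $\psi$ is differentiable, $W_{il}+W_{li}=\lambda_i\lambda_lG_{il}$, where $G_{il}$ depends only on $\mu_i$, $\mu_l$ and $\nu$. Write $Z=W+W^\top+\mathrm{diag}(\lambda_ip_i)$. The equation $ZA=0$ becomes
$$\sum_l\lambda_lG_{il}\mu_l=-p_i\mu_i\quad\text{for all }i.$$
So $p_i$ depends only on $\mu_i$ and $\nu$, and it takes a common value $p$ on $T$.

For $u\in\mathbb R^C$, let $\bar u$ be obtained by replacing the entries in $T$ with their $\lambda$-weighted mean. Then
$$u^\top Zu=\bar u^\top Z\bar u+p\sum_{i\in T}\lambda_i(u_i-\bar u_i)^2.$$
Since $|T|\ge2$, we can take $u\ne0$ with $\bar u=0$, which shows that $p\ge0$. The first term, as a function of the mean on $T$ and the entries outside $T$, does not depend on how the probability of $T$ is divided among classes. Hence (5) still holds, and the configuration is still optimal, after any redivision of $T$.

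Suppose that $\lambda_l<\sum_{i\in T}\lambda_i$ for some $l\notin T$. Redivide $T$ into two classes $i',i''$ with $\lambda_{i'}=\lambda_l$. By [1, Lemma 3 and Theorem 3], for a strictly convex and strictly increasing $\psi$ the solution of (1) is unique, and two equiprobable classes have equal inner products with any third class. So $D_{li''}=D_{i'i''}=0$, contradicting the maximality of $T$.

Finally, a set containing $C-1$ and $C$ has probability greater than every $\lambda_l$, so it cannot be merged. ∎

### A.4 Proof of Theorem 1

Let $A$ be a solution, with $P,W,Z$ as in (5). Put $z_i:=\sqrt{Z_{ii}}$. Since $Z\succcurlyeq0$,
$$0\le W_{il}\le Z_{il}\le z_iz_l\qquad(i\ne l).\tag{7}$$
Because $\phi$ is strictly increasing, the maximum in Definition 2 is attained only on sets of $m$ largest arguments. Each subgradient of $\psi$ is a convex combination of subgradients of $\phi$ placed on such sets. This has three consequences.

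- **(P1)** $\sum_lP_{il}\le b$. In particular, $Y_{ij}\le2b$ in Lemma 3.
- **(P2)** If $N_j\ge m$ and $P_{il}>0$, then $D_{il}\le D_{ij}$.
- **(P3)** If $N_i<m$, then $\sum_{l\ne i}P_{il}\ge a$.

Let $F:=\{r+1,\dots,C\}$, $q:=q_{r+1}$ and $\epsilon:=\sqrt{2bq/\lambda_1}$. Every $j\in F$ has $\Pr(N_j<m)\le q$. Assume, for a contradiction, that $F$ is not merged.

**Step 1: If $D_{nj'}=0$ for some $j'\in F$, then $z_n\le\epsilon$.** This includes every $n\in F$.

Since $F$ is not merged, there is $j\in F$ with $D_{nj}>0$. We apply Lemma 3 to the pair $(n,j)$. By (P2):

- If $N_{j'}\ge m$, then $P_{nl}>0$ only when $D_{nl}=0$, and such $l$ have $u_l=1$.
- If $N_j\ge m$, then $P_{jl}>0$ only when $D_{jl}=0$, and such $l$ have $u_l=-1$.

So $Y_{nj}\le0$ outside an event of probability at most $2q$, and $\mathbb E[Y_{nj}]\le4bq$. The same two facts give $\mathbb E[P_{nj}]\le bq$ and $\mathbb E[P_{jn}]\le bq$, so $Z_{nj}\le(\lambda_n+\lambda_j)bq$. By (6),
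$$Z_{nn}\le\frac{(\lambda_n+\lambda_j)^2+4\lambda_n\lambda_j}{\lambda_j}\,bq\le\frac{2bq}{\lambda_j}\le\epsilon^2.$$

**Step 2: The nearest rare class and its neighbors.** Choose $i\le r$ and $j\in F$ to minimize $D_{ij}$, and call the minimum $\rho$. Let $\mathcal B:=\{n:D_{in}\le\rho\}$. We claim that
$$z_n\le(C+1)\epsilon+1(n\ne i)\sqrt{2b\lambda_nq_i}\qquad\text{for all }n\in\mathcal B.\tag{8}$$
If $\rho=0$ or $n\in F$, this follows from Step 1. Otherwise $n\le r$ and $D_{nj}\ge\rho>0$, so Lemma 3 applies to $(n,j)$.

Let $\mathcal E$ be the event $\{N_j\ge m\}$ if $n=i$, and the event $\{N_j\ge m,\ N_i\ge m\}$ if $n\ne i$. On $\mathcal E$ we have $P_{jl}u_l\le0$ for all $l$, as in Step 1. Also on $\mathcal E$, (P2) shows that $P_{nl}>0$ implies $D_{nl}\le\rho$. Here we compare with class $j$ if $n=i$, and with class $i$ if $n\ne i$. For such $l$,
$$-u_l=\frac{D_{nl}-D_{jl}}{D_{nj}}\le\begin{cases}0&\text{if }l\le r,\text{ because }D_{jl}\ge\rho,\\1&\text{if }l\in F,\text{ because }D_{nj}\ge\rho.\end{cases}$$
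Thus $Y_{nj}\le\sum_{l\in F\setminus\{j\}}P_{nl}$ on $\mathcal E$. We now use (6) with $\lambda_n\le\lambda_j$, followed by (7), Step 1 and $|F|+1\le C$:
$$z_n^2\le2Z_{nj}+\sum_{l\in F\setminus\{j\}}W_{nl}+2b\lambda_n\Pr(\mathcal E^c)\le C\epsilon z_n+2b\lambda_n\Pr(\mathcal E^c).$$
Hence $z_n\le C\epsilon+\sqrt{2b\lambda_n\Pr(\mathcal E^c)}$. Since $\Pr(\mathcal E^c)\le q+1(n\ne i)q_i$ and $2b\lambda_nq\le\epsilon^2$, this proves (8).

**Step 3: Contradiction.** The event $\{N_i<m\le N_j\}$ has probability at least $q_i-q$. On it, (P2) and (P3) give $\sum_{n\in\mathcal B\setminus\{i\}}P_{in}\ge a$. Define $\theta>0$ by
$$\theta^2:=\frac{(C+1)^2(C-1)\,q}{\lambda_1q_i}.$$
By (7), (8) and $\sum_{n\ne i}\sqrt{\lambda_n}\le\sqrt{C-1}$,
$$a\lambda_i(q_i-q)\le z_i\sum_{n\in\mathcal B\setminus\{i\}}z_n\le(C+1)\epsilon\Big[(C^2-1)\epsilon+\sqrt{2b(C-1)q_i}\Big]=2bq_i(\theta^2+\theta).$$
We have $q_i\ge q_r$ and $(C+1)^2(C-1)\le\frac43C^3$. So (2) gives $\theta\le\lambda_1/(3\kappa)\le1/9$ and $q\le q_i/12$. The left side is then at least $\frac{11}{12}a\lambda_1q_i$, while the right side is at most $\frac{20}{27}a\lambda_1q_i$. This is impossible, so $F$ is merged.

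**Step 4: (3) implies (2).** Let $\bar q(p):=\Pr(N<m)$ for $N\sim\mathrm{Binomial}(k,p)$. If $kp\ge m-1$, then
$$-\frac{d}{dp}\log\bar q(p)=\frac{kp-\mathbb E[N\mid N<m]}{p(1-p)}\ge k-\frac{m-1}p.$$
Integrating, for such $p$ and any $p'\in(p,1)$,
$$\log\frac{\bar q(p)}{\bar q(p')}\ge\Big(k-\frac{m-1}p\Big)(p'-p).\tag{9}$$
Take $p=\lambda_r$ and $p'=\lambda_{r+1}$. ∎

### A.5 Proof of Corollary 1

(a) For large $k$, (3) holds with $r=1$. Once classes $2,\dots,C$ are merged, $S$ is strictly decreasing in their common distance from class 1. So $D_{1j}=2$ for all $j\ge2$.

(b) Let $r$ be the last index with $\lambda_r\le\max(\pi,\lambda_1)$. There is nothing to prove if $r\ge C-1$. Otherwise fix $p$ with $\max(\pi,\lambda_1)<p<\lambda_{r+1}$. Since $q_r\ge\bar q(p)$ and $m-1\le\pi k$, (9) gives
$$\log(q_r/q_{r+1})\ge k(1-\pi/p)(\lambda_{r+1}-p).$$
This grows linearly in $k$, whereas $\Lambda=O(\log k)$. So (2) holds for large $k$.

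(c) Apply (3) with $r=C-n$. Here $1/\lambda_r=(n+1)H_C$ and $1/(\lambda_{r+1}-\lambda_r)=n(n+1)H_C$. ∎

### A.6 Proof of Theorem 2

By convexity, the average of any solution over the permutations of classes $2,\dots,C$ is again a solution. It has $D_{1j}=s$ and $D_{jl}=t$ for distinct $j,l\ge2$. By a Schur complement, such a matrix is feasible if, and only if,
$$0\le t\le\frac{C-1}{C-2}\,s(2-s).$$
Now $-S$ is the expected value of $\min(D_{yy_1^-},\dots,D_{yy_k^-})$. This minimum is zero when there is a collision. Without a collision there are two cases.

- The anchor is in class 1, or all negatives are. This has probability $w_1$, and the minimum is $s$.
- The remaining case has probability $w_2>0$. The minimum is at most $t$, and it equals $t$ if $t\le s$.

Hence $-S\le w_1s+w_2t$, with equality when $t\le s$. In particular, the best value among configurations that merge $2,\dots,C$ is $2w_1$, attained at $(s,t)=(2,0)$.

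Suppose that $w_1\ge\frac{2(C-1)}{C-2}w_2$. For $s<2$ we have $t<\frac{2(C-1)}{C-2}(2-s)$, so $-S<2w_1$. Thus the average of any solution has $s=2$. This forces $D_{1j}=2$ for all $j\ge2$ in the solution itself.

Suppose instead that the inequality fails. Take $s=2-\eta$ and $t=\frac{C-1}{C-2}s\eta$ with $\eta>0$ small. Then $t\le s$ and $-S>2w_1$. ∎

### A.7 Proof of Lemma 2

The matrix $D^\circ$ is an ultrametric, and it is classical that finite ultrametrics embed in Euclidean space. We need the following quantitative form.

Let $c_1\ge\dots\ge c_C>0$, and write $V_i:=\sum_{j\ge i}v_j$, with $V_{C+1}=0$. Set $v_C:=1$ and
$$v_i:=v_{i+1}+(1-c_{i+1}/c_i)V_{i+2},\qquad i=C-1,\dots,1.$$
Since $(D^\circ v)_i=\sum_{j<i}c_jv_j+c_iV_{i+1}$, this recursion says exactly that all entries of $D^\circ v$ are equal. It also gives $v_{i+1}\le v_i\le V_{i+1}$, so $V_1\le2^{C-1}$. After normalization, $v$ is a probability vector with entries at least $2^{-C}$, and $D^\circ v=R'\mathbf 1$ for some $R'$.

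Let $E_l\succcurlyeq0$ be the matrix whose $(i,j)$ entry is one if $i=j$ or $i,j>l$, and zero otherwise. With $c_{C+1}:=0$,
$$D^\circ=\sum_{l=1}^C(c_l-c_{l+1})(\mathbf 1\mathbf 1^\top-E_l).$$
So $u^\top D^\circ u\le0$ whenever $u\perp\mathbf 1$. Any vector can be written as $tv+u$ with $u\perp\mathbf 1$, and then $(tv+u)^\top D^\circ(tv+u)\le t^2R'$. Therefore $R'=R(c)$ and $R(c)\mathbf 1\mathbf 1^\top-D^\circ\succcurlyeq0$.

Along the path of profiles, $R$ is continuous and starts at zero. It is unbounded, since $R\ge c_1/2$. So some profile has $R=1$. Its level is positive, because the only profile of level zero is $c=0$, and so the preceding paragraphs apply to it.

Finally, any two profiles are comparable entrywise. If both have $R=1$, testing both distance matrices on the positive vector $v$ of the smaller profile shows that they coincide. ∎

### A.8 Proof of Theorem 3

Throughout, $K$ denotes a constant that depends only on $\lambda$ and may change between lines. Put $Q:=8\cdot4^C/\lambda_1$. Choose $k_0\ge2$ so that the following hold for all $k\ge k_0$. The last two use the law of large numbers.

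- **(K1)** $q_i/q_j\ge Q^2$ whenever $\lambda_i<\lambda_j$.
- **(K2)** With probability at least $1/2$, $N_l\ge k\lambda_1/2$ for all $l$.
- **(K3)** For each $i$, given $N_i=0$, the event that $N_l\ge k\lambda_1/2$ for all $l\ne i$ has probability $1-\eta_i\ge1-1/Q$.

The term of $S$ with anchor $i$ and negative labels $(j,i,\dots,i)$ is strictly convex in $D_{ij}$. So the solution $D$ is unique, and it is invariant under swaps of equiprobable classes.

Let $c,\omega,v$ be as in Lemma 2, and define
$$\Delta:=D^\circ-D,\quad\delta:=\max_{i,j}|\Delta_{ij}|,\quad n_i:=\min_{l\ne i}D_{il},\quad n_i^\circ:=\min_{l\ne i}D^\circ_{il},\quad\sigma_i:=n_i^\circ-n_i.$$
Then $|\sigma_i|\le\delta$. Let $I$ be the set of classes $i$ for which some $j\ne i$ has $\lambda_j\ge\lambda_i$. Only class $C$ can lie outside $I$. We have $n_i^\circ\ge c_i\ge\omega$ for all $i$, and $n_i^\circ=c_i$ for $i\in I$.

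Let $\ell_i$ and $\ell_i^\circ$ be the random losses of an anchor of class $i$ under $D$ and $D^\circ$. Put
$$G_i:=e^{\omega/\tau}\,\mathbb E[\ell_i-\ell_i^\circ]=G_i'+G_i'',$$
where $G_i'$ and $G_i''$ are the contributions of $\{N_i\ge1\}$ and $\{N_i=0\}$. Since $D$ is optimal and $D^\circ$ is feasible, $\sum_i\lambda_iG_i\le0$.

**Step 1: Samples with a collision.** If $N_i\ge1$, then up to a term independent of $D$,
$$\ell_i=\tau\log\Big(1+\sum_{l\ne i}\frac{N_l\,e^{-D_{il}/\tau}}{N_i+ke^{-\gamma/\tau}}\Big).$$
At $D^\circ$ this expression is at most $\tau e^{-\omega/\tau}k/N_i$, and
$$\mathbb E[1(N_i\ge1)\,k/N_i]\le2\,\mathbb E[k/(N_i+1)]\le2/\lambda_1.$$
At $D$ it is non-negative, and on the event in (K2) it is at least $\tau\log(1+\frac{\lambda_1}4e^{-n_i/\tau})\ge\frac{\lambda_1}8\tau e^{-n_i/\tau}$. Hence
$$G_i'\ge\frac{\lambda_1}{16}\tau e^{(\omega-n_i)/\tau}-\frac{2\tau}{\lambda_1}.$$
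If $i\in I$ and $c_i=\omega$, then $\omega-n_i=\sigma_i$. Therefore
$$G_i'\ge-K\tau\ \text{ for all }i,\qquad G_i'\ge Q\sigma_i^+-K\tau\ \text{ if }i\in I\text{ and }c_i=\omega.\tag{10}$$

**Step 2: Samples without a collision.** Let $g(t):=\tau\log(e^{-\gamma/\tau}+e^{-t/\tau})$, and put
$$\alpha_i:=q_ie^{\omega/\tau}=e^{(\omega-h_i)/\tau},\qquad\beta_i:=e^{(\omega+\gamma-h_i-n_i^\circ)/\tau}\in(0,\infty].$$
The function $\varphi_i(t):=\alpha_i[g(n_i^\circ-t)-g(n_i^\circ)]$ is convex and increasing, with
$$\varphi_i(0)=0,\qquad\varphi_i'(t)=\big(\alpha_i^{-1}+\beta_i^{-1}e^{-t/\tau}\big)^{-1}.\tag{11}$$
By Definition 3, $\alpha_i>1$ implies $\beta_i\le1$. So $\varphi_i'(0)\le1$ for every $i$.

Suppose that $N_i=0$. Then $\ell_i^\circ\le g(n_i^\circ)$. On the event in (K3) we have $\ell_i\ge g(n_i+K_0\tau)$, where $K_0:=\log(2/\lambda_1)$. Off that event we use convexity. The gradient of $\psi_{\tau,\gamma}$ at the arguments given by $D^\circ$ has non-negative components with sum at most $|g'(n_i^\circ)|$, so $\ell_i-\ell_i^\circ\ge-\delta|g'(n_i^\circ)|$. Since $\alpha_i|g'(n_i^\circ)|=\varphi_i'(0)\le1$, we obtain
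$$G_i''\ge(1-\eta_i)\,\varphi_i(\sigma_i-K_0\tau)-\delta/Q.\tag{12}$$

**Step 3: Bounds for each anchor class.** Let $\Pi:=\{i\in I:1/Q<\alpha_i<Q\}$. By (K1), the classes in $\Pi$ are equiprobable, so they share a value $\sigma_i=\sigma$. If $\Pi$ is empty, set $\sigma:=0$. We record three consequences of (11).

(i) For all $i$ and $t$, $\varphi_i(t)\ge-t^-$. This holds because $\varphi_i'(0)\le1$.

(ii) For $i\notin\Pi$ and all $t$, $\varphi_i(t)\ge-t^-/Q-\tau$. It suffices to show that $\alpha_i\le1/Q$ or $\beta_i\le1$, because then $\varphi_i'(t)\le1/Q+e^{t/\tau}$. For $i\in I$, the alternative to $\alpha_i\le1/Q$ is $\alpha_i\ge Q$, which gives $\beta_i\le1$. If $i=C\notin I$ and $\alpha_C>1/Q$, then $\alpha_{C-1}>1$ by (K1). Hence $n_C^\circ=c_{C-1}\ge\omega+\gamma-h_C$, and again $\beta_C\le1$.

(iii) Let $i\in I$ and $c_i>\omega$. Definition 3 gives $\alpha_i\ge1$ and $\beta_i\ge1$. So $\varphi_i'(t)\ge1-e^{-t/\tau}$, and $\varphi_i(t)\ge t-\tau$ for $t\ge0$. If moreover $i\notin\Pi$, then $\alpha_i\ge Q$, so $\varphi_i'(t)\ge Q/2$ for $t\ge\tau\log Q$. In that case $\varphi_i(t)\ge\frac Q2(t-\tau\log Q)$ for $t\ge0$.

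We insert these bounds into (12) and add (10), using $|\sigma_i|\le\delta$ and $\eta_i\le1/Q\le1/2$. For $i\in I$, the term in $\sigma_i^+$ comes from (10) if $c_i=\omega$ and from (iii) if $c_i>\omega$. The result is
$$G_i\ge-\frac{2\delta}Q-K\tau+\begin{cases}\sigma&\text{if }i\in\Pi,\\ \frac Q4\sigma_i^+&\text{if }i\in I\setminus\Pi,\\0&\text{if }i\notin I.\end{cases}\tag{13}$$

**Step 4: The sphere constraint.** Let $M:=\max_{i\in I\setminus\Pi}\sigma_i^+$, with $M:=0$ if this set is empty. Since $v^\top D^\circ v=1$,
$$v^\top\Delta v=v^\top Av\ge0.\tag{14}$$
If $j\ne i$ and $\lambda_j\ge\lambda_i$, then $i\in I$ and $\Delta_{ij}=c_i-D_{ij}\le\sigma_i$. So every entry of $\Delta$ is at most $\sigma^++M$. Since $v_iv_j\ge4^{-C}$, (14) gives
$$\delta\le4^C(\sigma^++M).$$
If $\sigma<0$, then every entry of $\Delta$ is at most $M$ and some entry is at most $\sigma$. So (14) also gives $\sigma^-\le4^CM$.

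Finally, we sum (13) with weights $\lambda_i$ and use $\lambda_1Q/4=2\cdot4^C$:
$$\begin{aligned}0&\ge\lambda_1\sigma^+-\sigma^-+2\cdot4^CM-\frac{2\delta}Q-K\tau\\&\ge\lambda_1(\sigma^++M)-\frac{2\delta}Q-K\tau\\&\ge\frac34\,\lambda_14^{-C}\delta-K\tau.\end{aligned}$$
Hence $\delta\le K\tau$. ∎
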